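\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\rX}{\rho^{\mathrm{X}}}
\newcommand{\rR}{\rho^{\mathrm{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A lossless finite de Finetti theorem with horizon $N\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  An exchangeable probability measure on finite sequences may be exponentially far
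  from all mixtures of IID measures.
  For large observation spaces, the classical finite de Finetti theorems remove this gap
  for the first $N$ observations only when the sequence is much longer than $N^2$.
  We show that a length of order $N\log N$ is enough for one mixture to retain
  all IID components of the exchangeable measure that obey a given polynomial bound on the density,
  each with a fraction $1-o(1)$ of its weight, and that this order is optimal.
  Consequently, for every IID model with finite regret,
  the worst-case regret of a suitable Bayesian on $N$ observations
  exceeds the minimax regret on $O(N\log N)$ observations by at most an additive $o(1)$.
\end{abstract}

\section{Introduction}

The subject of this paper is the relation between exchangeability and randomness
for finite sequences of observations.
As in \cite{Vovk:2025}, ``randomness'' means that the observations
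are independent and identically distributed (IID).

For infinite sequences, de Finetti's theorem makes every exchangeable probability measure
a mixture of IID ones.
For sequences of length $N$, Vovk \cite{Vovk:2025} shows that an event can be
$N^N/N!=\e^{N-o(N)}$ times more probable under exchangeability than under randomness.
The usual remedy is to assume that the $N$ observations are the beginning
of an exchangeable sequence of a greater length $M$, which we call the \emph{horizon}.
For a large observation space this remedy needs $M\gg N^2$.

How much of this gap matters for prediction?
For set prediction the question is discussed in \cite{Vovk:2025,Vovk:2025a}.
Our motivation comes from probability forecasting.
Remark~2 of \cite{Vovk:2025} mentions Shtarkov's normalized maximum likelihood distribution
as an exchangeable measure that need not be a mixture.
This distribution is the minimax forecasting strategy for an IID model,
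whereas mixtures are the strategies of Bayesians who believe in randomness.
Can such a Bayesian match the guarantees of an arbitrary strategy, whatever the model?

We will see that the Bayesian can, with no multiplicative loss and a vanishing additive loss,
provided the rival's guarantees hold up to a horizon of order $N\log N$.
We will also see that no horizon of a smaller order will do.

Section~\ref{sec:known} defines the IID components of a measure,
explains their connection with regret, and reviews earlier work.
Section~\ref{sec:main} states the main theorem and derives its consequences.
Among them is the asymptotic minimaxity of a single prior, with the exact leading constant,
for every model whose minimax regret is asymptotic to a multiple of a power of $\log N$.
In Sect.~\ref{subsec:tight} we use the permutation example of \cite{Vovk:2025}
to show that the theorem is tight.

The proof, given in Sect.~\ref{sec:proof}, uses only convexity
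and basic properties of mutual information.
Section~\ref{sec:conclusion} lists some limitations,
and two routine arguments are left to Appendices~\ref{app:reduction} and~\ref{app:elementary}.

\section{IID components and regret}
\label{sec:known}

The observation space $\ZZ$ is a Borel space,
and $\mathfrak{P}(\ZZ)$ is the space of probability measures on it.
A \emph{prior} is a probability measure $\mu$ on $\mathfrak{P}(\ZZ)$,
and a \emph{mixture} on $\ZZ^N$ is a measure of the form $\int Q^N\mu(\mathrm{d}Q)$.
Inequalities between measures are meant to hold for all events.

\subsection{Finite versions of de Finetti's theorem}

For a probability measure $R$ on $\ZZ^M$ and $P\in\mathfrak{P}(\ZZ)$,
define the \emph{weight} of $P$ in $R$ by
\[
  w_R(P):=\max\{w\ge0: wP^M\le R\}.
\]
If it is positive, we call $P$ an \emph{IID component} of $R$.
Symmetrizing $R$ can only increase the weights,
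so nothing is lost by taking $R$ exchangeable.
Different components can overlap and their weights can add up to much more than~1,
so the weights cannot simply be used as a prior.

Diaconis and Freedman \cite{Diaconis/Freedman:1980} take for $\mu$
the distribution of the empirical measure of the $M$ observations.
Comparing sampling with and without replacement gives
\begin{equation}\label{eq:DF}
  \int Q^N\mu(\mathrm{d}Q)\ge R_N\prod_{i=1}^{N-1}\Bigl(1-\frac iM\Bigr),
\end{equation}
where $R_N$ is the marginal of the exchangeable $R$ on $\ZZ^N$.
(See \cite{Ye/etal:2026} for a discussion of this form of the theorem
and \cite{Han/Niles-Weed:2026} for other recent bounds.)
Hence all weights are nearly preserved when $M\gg N^2$.
This prior cannot do better:
if $R=P^M$ for an atomless $P$, the weight of $P$ in the mixture
is exactly the product in \eqref{eq:DF}.
For $M$ of order $N\log N$, the product is $\exp(-\Theta(N/\log N))$.
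Nor can any other prior approximate $R_N$ in total variation when $M=o(N^2)$
and $R$ is the law of a random permutation of $M$ distinct points.

\subsection{Minimax regret and Bayesian forecasting}

A probability measure $R$ on $\ZZ^N$ is also a forecasting strategy.
Under the logarithmic loss, $-\ln w_R(P)$ is its worst-case \emph{regret} against $P$,
i.e., the largest amount by which its cumulative loss can exceed that of $P$.
For a \emph{model} $\MM\subseteq\mathfrak{P}(\ZZ)$ put
\[
  \rX_N:=\inf_{R\text{ exchangeable}}\;\sup_{P\in\MM}\ln\frac{1}{w_R(P)},
  \qquad
  \rR_N:=\inf_{R\text{ mixture}}\;\sup_{P\in\MM}\ln\frac{1}{w_R(P)},
\]
where $R$ is a probability measure on $\ZZ^N$.
Both sequences are nondecreasing, as is seen by taking marginals,
and $\rX_N\le\rR_N\le N\rX_1$.
Thus either all of these numbers are finite or none is.

The number $\rX_N$ is the minimax regret over all strategies.
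For a finite $\ZZ$,
\[
  \rX_N=\ln\sum_{z\in\ZZ^N}\sup_{P\in\MM}P^N(z),
\]
and the optimal strategy is the normalized maximum likelihood distribution \cite{Shtarkov:1987}.
The number $\rR_N$ is the best that a Bayesian can guarantee.

If regret is averaged over the data, Bayesian strategies are always minimax \cite{Haussler:1997}.
Worst-case regret is harder to deal with.
Xie and Barron \cite{Xie/Barron:2000} prove that $\rR_N-\rX_N\to0$
for the full model on a fixed finite $\ZZ$.
Takeuchi and Barron \cite{Takeuchi/Barron:2024} extend this to smooth parametric families
under regularity conditions, and find that the prior may have to leave the model.
Exact representations of Shtarkov's distribution by signed mixtures
are studied in \cite{Barron/etal:2014}.
For nonparametric models, the shortcomings of the usual mixture strategies
are discussed in \cite{Cesa-Bianchi/Lugosi:2001},
and Ryabko \cite{Ryabko:2016} asks for which classes of processes
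the minimax regret is attained by combining their elements.
As for bounds valid for all models,
the comparison in \cite[Sect.~4.1]{Vovk:2025} costs an additive $\ln(N^N/N!)\sim N$,
and \eqref{eq:DF} gives $\rR_N\le\rX_M+o(1)$ for $M\gg N^2$.
The latter loses a factor of 2 even for parametric models.

\section{The horizon $N\log N$}
\label{sec:main}

\subsection{Main result}

The letter $C$ stands for absolute constants, possibly different in different statements.

\begin{theorem}\label{thm:main}
  Let $\nu\in\mathfrak{P}(\ZZ)$, $B\ge1$, $\delta\in(0,1/2]$, and
  \begin{equation}\label{eq:horizon}
    M\ge CN\ln\frac{NB}{\delta}.
  \end{equation}
  For every exchangeable probability measure $R$ on $\ZZ^M$
  there is a mixture $R'$ on $\ZZ^N$ such that
  \[
    w_{R'}(P)\ge(1-\delta)\,w_R(P)
    \quad\text{for all $P\in\mathfrak{P}(\ZZ)$ with $P\le B\nu$}.
  \]
\end{theorem}

For a finite $\ZZ$ we can take the uniform $\nu$ and $B:=\left|\ZZ\right|$,
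and then there is no restriction on $P$.
There is never any restriction on the weights, which may be arbitrarily small.
In terms of forecasting, whatever regret guarantees a strategy offers at horizon $M$,
one Bayesian offers all of them, to within $2\delta$, for the first $N$ observations.

\begin{corollary}\label{cor:regret}
  For every model with $\rX_1<\infty$ and every $\delta\in(0,1/2]$,
  \[
    \rX_N\le\rR_N\le\rX_M+\delta
    \quad\text{whenever}\quad
    M\ge CN\Bigl(\rX_1+\ln\frac N\delta\Bigr).
  \]
\end{corollary}

\begin{proof}
  By the definition of $\rX_1$, there is $\nu$ such that
  $P\le B\nu$ for all $P\in\MM$, where $B:=\exp(\rX_1+1)$.
  Apply Theorem~\ref{thm:main}, with $\delta/2$ in place of $\delta$,
  to measures $R$ approaching the infimum that defines $\rX_M$.
\end{proof}

The prior can be made independent of $N$,
so that it defines one exchangeable measure on infinite sequences.

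\begin{corollary}\label{cor:one-prior}
  Suppose $\rX_1<\infty$ and $\rX_N\to\infty$.
  There is a prior whose worst-case regret against $\MM$ is, for every $N\ge2$, at most
  \[
    \rX_{M}+2\ln(\rX_{M}+3)+2,
    \quad\text{where }M:=\lceil CN(\rX_1+\ln N)\rceil.
  \]
  In particular, if $\rX_{\lceil N\ln N\rceil}\sim\rX_N$,
  the regret of this prior is $(1+o(1))\rX_N$.
\end{corollary}

\begin{proof}
  For each integer $i\ge1$ only finitely many $N$ satisfy $\rR_N<i$.
  Let $\mu_i$ be a prior whose regret is at most $i$ for the largest of them,
  and hence for all of them (if there are none, $\mu_i$ is arbitrary).
  The regret of $\sum_i\mu_i/(i(i+1))$ on $N$ observations is at most $i+\ln(i(i+1))$,
  where $i:=\lfloor\rR_N\rfloor+1$.
  By Corollary~\ref{cor:regret}, $i\le\rX_M+3/2$.
  For the last statement, applying its assumption twice gives $\rX_M\sim\rX_N$.
\end{proof}

The last statement covers every model with $\rX_N\sim c(\ln N)^a$, $c,a>0$, parametric or not.
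If $\rX_N=c\ln N+O(\ln\ln N)$, the regret of the prior is $\rX_N+O(\ln\ln N)$.
No smoothness or identifiability is assumed.

\begin{remark}
  It is essential that the prior may leave the model.
  Let $\ZZ:=\{1,\dots,k\}$, and let $P_x$ give probability $2/(k+1)$ to $x$
  and $1/(k+1)$ to each other point.
  For fixed $M$, this model has $\rX_M\to\ln2$ as $k\to\infty$.
  But a prior on the model gives mass at most $1/k$ to some $P_x$,
  and its regret on the sequence $(x,\dots,x)$ is at least $N\ln2-\ln(1+2^N/k)\to N\ln2$.
\end{remark}

\subsection{Tightness}
\label{subsec:tight}

\begin{proposition}\label{prop:tight}
  For all $M\ge1$ and $N\ge2$ there is a model on a finite $\ZZ$,
  with $P\le2\nu$ for all its elements and the uniform $\nu$, such that
  \[
    \rR_N\ge\rX_M+\frac N2\Bigl(1-\frac1N\Bigr)^M.
  \]
\end{proposition}

\begin{proof}
  Let $\ZZ$ consist of $N$ blocks of $k$ points each.
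  An element of the model marks one point in every block;
  it gives probability $\frac{2}{N(k+1)}$ to each marked point
  and $\frac{1}{N(k+1)}$ to each other point.

  Let $E$ be the event that $N$ observations fall in $N$ different blocks.
  As in \cite[Sect.~3.1]{Vovk:2025}, every mixture gives $E$ probability
  at most $N!/N^N=\nu^N(E)$.
  On $E$ we have $\max_PP^N=(2k/(k+1))^N\nu^N$.
  Therefore $\rR_N\ge N\ln(2k/(k+1))$, which tends to $N\ln2$ as $k\to\infty$.

  Let $F(z)$ be the number of blocks missed by $z\in\ZZ^M$.
  The ratio $\max_PP^M(z)/\nu^M(z)$ is at most $2^{N-F(z)}$ if the elements of $z$ are distinct,
  and at most $2^M$ in any case.
  As $k\to\infty$, the $\nu^M$-probability of a repetition tends to 0, and so
  \[
    \limsup_{k\to\infty}\exp(\rX_M)\le\E2^{N-F}\le2^N(1-p/2)^N,
    \qquad p:=(1-1/N)^M.
  \]
  The second inequality holds because multinomial counts
  are negatively associated \cite{Joag-Dev/Proschan:1983}.
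  Since $-\ln(1-p/2)>p/2$, a large $k$ will do.
\end{proof}

For $B=2$, the conclusion of Theorem~\ref{thm:main} therefore requires
$\frac N2(1-1/N)^M\le2\delta$, and so
\[
  M\ge(N-1)\ln\frac{N}{4\delta}.
\]
Thus \eqref{eq:horizon} has the optimal order, in both $N$ and $\delta$,
whenever $2\le B\le(N/\delta)^{O(1)}$.
The case $M=N$ quantifies Remark~2 of \cite{Vovk:2025}:
Shtarkov's distribution can beat every mixture by a regret linear in $N$.

\section{Proof of the main result}
\label{sec:proof}

Appendix~\ref{app:reduction} reduces Theorem~\ref{thm:main} to the following statement.

\begin{proposition}\label{prop:core}
  Let $\ZZ$ and $\Theta$ be finite, $\Lambda\ge1$, and $\delta\in(0,1)$.
  For $\theta\in\Theta$, let $w_\theta>0$ and let $P_\theta\in\mathfrak{P}(\ZZ)$
  be strictly positive, with $P_\theta\le\e^{\Lambda}P_{\theta'}$ for all $\theta,\theta'$.
  Suppose $M\ge CN(\Lambda+\ln(N/\delta))$ and
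  \begin{equation}\label{eq:Kraft}
    \sum_{z\in\ZZ^M}\max_\theta w_\theta P_\theta^M(z)\le1.
  \end{equation}
  Then some mixture $R'$ on $\ZZ^N$ satisfies
  $R'\ge\e^{-\delta}w_\theta P_\theta^N$ for all $\theta$.
\end{proposition}

The plan is as follows.
If the conclusion fails, there is a joint law of $\theta$ and $N$ observations
under which every mixture forecasts badly.
These observations may look like a random permutation,
and a non-Bayesian forecaster could exploit that.
We transfer their dependence on $\theta$, in $O(\ln(N/\delta))$ rounds,
to Poisson samples of size $O(N)$ each.
On the resulting longer sample every strategy forecasts badly, contradicting \eqref{eq:Kraft}.

In each round we hide the sample in noise and redraw $\theta$ from its posterior distribution.
This device comes from the proof of the spread lemma of \cite{Alweiss/etal:2021}
by Mossel, Niles-Weed, Sun, and Zadik \cite{Mossel/etal:2022};
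see also Tao's entropy proof \cite{Tao:2020}.
Repeating such a step logarithmically many times is the scheme of \cite{Frankston/etal:2021}.
Those arguments concern increasing events and assume that the hidden set is spread.
Here log-likelihood ratios have both signs and nothing is assumed about the sample.
The additional ingredients are a thinning that makes the transfer exact,
a notion of size that still contracts,
and a way of paying for the remaining error terms.

\subsection{Notation}

Vectors are indexed by $\ZZ$, and functions and inequalities apply to them coordinatewise.
We write $\ip{a}{b}$ for the inner product and $\|a\|$ for the $\ell^1$ norm.
For $a\ge0$, $\Pi_a$ is the law of a vector of independent Poisson counts with means $a(x)$, and
\[
  d(a,b):=\ip{a}{\ln(a/b)}-\|a\|+\|b\|
  =\sup_u\bigl(\ip{a}{u}-\ip{b}{\e^u-1}\bigr)
\]
for $b>0$. Set $p_\theta:=NP_\theta$.
All random elements are discrete.
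We write $\pi(Y)$ for the probability of the realized value of $Y$,
$\pi(Y\mid V)$ for its conditional version,
$H$ for entropy, and $I$ for mutual information.

Fix $L:=\e^{672}$ and put $\chi(s):=\min(s^2,|s|)$.
Given a vector $q>0$, define
\[
  h_t(a):=\Bigl\langle tq,\chi\Bigl(\frac{a-q}{tq}\Bigr)\Bigr\rangle,
  \qquad t\in\{1,L\}.
\]
Then $h_1\le Lh_L$ and $h_L(a)\le\|a-q\|$.
Appendix~\ref{app:elementary} checks the following inequalities, in which $a\ge0$ and $b>0$:
\begin{align}
  \ip{a-q}{u}&\le\Lambda h_1(a)+\ip{q}{\chi(u)}\quad\text{if }|u|\le\Lambda,\label{eq:E1}\\
  h_1(a)&\le3d(a,q),\qquad\ip{q}{\chi(\ln(q/b))}\le3d(q,b),\label{eq:E2}\\
  112\,h_L(a)&\le d(a,q)-d(a+Lq,(L+1)q),\label{eq:E3}\\
  h_L(\E a)&\le2\E h_L(a)\quad\text{for a random }a.\label{eq:E4}
\end{align}

\subsection{Using the long horizon}

The first lemma is the only place where \eqref{eq:Kraft} is used.
It allows us to raise all the intensities $p_\theta$ to a common floor at no cost.

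\begin{lemma}\label{lem:budget}
  Let $\theta\in\Theta$, $y\in\ZZ^n$, and count vectors $Y_1,\dots,Y_l$ have any joint law.
  Let $K_1,\dots,K_l>0$ and $\lambda_\theta:=\max(p_\theta,q/2)$,
  where the vector $q$ is a function of $y$. Then
  \[
    \E\ln\frac{P_\theta^n(y)\prod_i\Pi_{K_i\lambda_\theta}(Y_i)}{\pi(y,Y_1,\dots,Y_l)}
    \le\E\ln\frac1{w_\theta}+\Lambda\E\Bigl(n+\sum_i\|Y_i\|-M\Bigr)^+.
  \]
\end{lemma}

\begin{proof}
  Put $K:=\sum_iK_i$.
  The product of the Poisson probabilities equals $\Pi_{K\lambda_\theta}(\sum_iY_i)$
  times a conditional probability that does not involve $\theta$.
  By Jensen's inequality it therefore suffices to prove that
  \begin{equation}\label{eq:sum}
    \sum_{y,Y}\e^{-\Lambda(n+\|Y\|-M)^+}
    \max_\theta w_\theta P_\theta^n(y)\Pi_{K\lambda_\theta}(Y)\le1.
  \end{equation}

  We claim that replacing $\lambda_\theta$ by $p_\theta$ does not decrease this sum.
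  Make the replacement one coordinate at a time, fixing $y$ and the other counts.
  We then need the scalar inequality
  \[
    \sum_{t\ge0}G(t)\max_\theta c_\theta\Pi_{\max(a_\theta,b)}(t)
    \le\sum_{t\ge0}G(t)\max_\theta c_\theta\Pi_{a_\theta}(t)
  \]
  for a nonincreasing $G\ge0$.
  Let $\theta^*$ maximize $c_\theta$ among the $\theta$ with $a_\theta<b$
  (if there are none, the two sides coincide).
  For $a\ge b$ the ratio $\Pi_a(t)/\Pi_b(t)$ is nondecreasing in $t$,
  so $\theta^*$ attains the maximum on the left on an initial segment $T$ of $\{0,1,\dots\}$.
  Outside $T$ that maximum is attained by a term that also appears on the right.
  Since $G1_T$ is nonincreasing, its mean under $\Pi_{a_{\theta^*}}$
  is at least its mean under $\Pi_b$. This proves the claim.

  A draw from $\Pi_{Kp_\theta}$ is the count vector of $t$ independent draws from $P_\theta$,
  where $t\sim\Pi_{KN}$.
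  So after the replacement the sum in \eqref{eq:sum} equals
  $\E\e^{-\Lambda(n+t-M)^+}\sigma_{n+t}$,
  where $\sigma_i:=\sum_{z\in\ZZ^i}\max_\theta w_\theta P_\theta^i(z)$.
  It remains to note that $\sigma_i\le\sigma_{i+1}\le\e^{\Lambda}\sigma_i$ and $\sigma_M\le1$.
\end{proof}

\subsection{One round of resampling}
\label{subsec:round}

In this subsection we fix a vector $q>0$ and vectors $\lambda_\theta\ge q/2$.
For a random count vector $X$ with $\|X\|=N$ and any random count vector $Y$, define
\begin{gather*}
  f_\theta:=\ln(\lambda_\theta/q),
  \qquad
  \phi(\theta,X):=\ip{X}{f_\theta}-\|\lambda_\theta\|+\|q\|,\\
  \Delta:=\sup_U\bigl\{\E d(\E(X\mid U),q)-I(X;U)\bigr\},
  \qquad
  g_K(\theta,Y):=\E\ln\frac{\Pi_{K\lambda_\theta}(Y)}{\pi(Y)}.
\end{gather*}
The supremum is over all random elements $U$ defined jointly with $X$.
We call $\Delta\in[0,\infty)$ the \emph{deficiency} of $X$; it depends only on the law of $X$.
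Informally, $\E\phi$ and $\Delta$ measure how much $\theta$ and the best mixture, respectively,
improve on $q$ in forecasting $X$.
The quantity $g_K$ is the advantage of $\theta$ over the best of all strategies for forecasting $Y$.

A \emph{state} is a triple $(\theta,X,V)$ of finitely-valued random elements
in which $V$ determines $\theta$, a set $A\subseteq\ZZ$, and the vector $S:=X1_A$, and
\[
  \xi:=\E(X\mid V)\quad\text{satisfies}\quad\xi\le Lq\text{ outside }A.
\]
Thus the counts in $A$ are known exactly, and the other counts have moderate conditional means.
The \emph{size} of the state is $m:=\E(\|S\|+h_L(\xi))$.

\begin{lemma}\label{lem:round}
  Let $(\theta,X,V)$ be a state of size $m$.
  Using additional randomness, we can define count vectors $W,Y$
  and random elements $\theta',V^+$ with the following properties.
  \begin{enumerate}[\upshape(i)]
  \item
    Given $(X,V)$, the law of $W$ is $\Pi_{4L\lambda_\theta}$. Moreover, $\|Y\|\le\|W\|+N$.
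  \item
    The elements $\theta'$ and $\theta$ have the same law,
    and $(\theta',X,V^+)$ is a state conditionally on each value of $W$.
  \item
    Let $m^+$ and $\Delta^+$ be the averages over $W$
    of the size of this state and of the conditional deficiency of $X$.
    Then $\Delta^+\ge\Delta$, and
    \begin{align}
      \E\phi(\theta,X)-\Delta&\le g_{4L}(\theta',W)+\E\phi(\theta',X)-\Delta^+,\label{eq:lossless}\\
      \E\phi(\theta,X)-\Delta&\le g_{3L+1}(\theta,Y)+4m-9m^++16L\E h_1(\lambda_\theta).\label{eq:contract}
    \end{align}
  \end{enumerate}
\end{lemma}

Inequality \eqref{eq:lossless} says that passing to the new state loses nothing.
Up to its last term, \eqref{eq:contract} says that
either $Y$ is already a good substitute for $X$ or the size is more than halved.

\begin{proof}
  \emph{Construction.}
  Put $b:=\xi-S$, so that $0\le b\le Lq$.
  Given $(X,V)$, draw independently
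  \[
    W_0\sim\Pi_{4L\lambda_\theta-Lq+b},\qquad D\sim\Pi_{Lq-b},
  \]
  and set $W:=W_0+D$ and $Y:=W_0+S$. This gives (i).
  Draw $V'$ from the conditional law of $V$ given $Y$, independently of everything else given $Y$.
  Then $(Y,V')$ has the same law as $(Y,V)$.
  A prime will mean that a function of $V$ is evaluated at $V'$; this defines $\theta'$.
  Put
  \[
    K:=3L+1,\quad
    a:=\E(Y\mid V)=4L\lambda_\theta-Lq+\xi,\quad
    s:=\frac{a}{Kq}-1,\quad
    u:=\ln(1+s).
  \]
  Since $a\ge Lq$, we have $s\ge-3/4$.

  Given $V$, the pair $(X,D)$ is independent of $(Y,V')$.
  Hence $\E(W+X-Y\mid V,Y,V')=(Lq-b)+\xi-S=Lq$.
  It follows that, for every vector $c$ that is a function of $V$,
  \begin{equation}\label{eq:swap}
    \E\ip{W+X}{c'}=\E\ip{Y+Lq}{c'}=\E\ip{a+Lq}{c}=\E\ip{W+X}{c}.
  \end{equation}

  To define $V^+$, start from the knowledge of $(W,V')$.
  As long as some unrevealed count $X(x)$ has conditional mean greater than $Lq(x)$
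  given what is known, reveal the first such count.
  (A similar procedure is used to restore density in communication complexity \cite{Goos/etal:2020}.)
  Let $A^+$ be the set of revealed coordinates and $V^+:=(V',A^+,X1_{A^+})$.
  The procedure can be replayed from $(W,V^+)$, so (ii) holds, with $\xi^+:=\E(X\mid W,V^+)$.

  \emph{Proof of $\Delta^+\ge\Delta$ and \eqref{eq:lossless}.}
  Any $U$ in the definition of $\Delta$ can be taken conditionally independent of $W$ given $X$.
  Then $I(X;U\mid W)\le I(X;U)$, and the convexity of $d(\cdot,q)$ gives $\Delta^+\ge\Delta$.
  In the other direction, using the pair $(W,U)$ in the definition of $\Delta$ gives
  \[
    \Delta^+\le\Delta+I(X;W)\le\Delta+I(\theta;W)=\Delta+g_{4L}(\theta,W).
  \]
  By \eqref{eq:swap} with $c:=f_\theta$, the sum $g_{4L}(\theta,W)+\E\phi(\theta,X)$
  is unchanged when $\theta$ is replaced by $\theta'$. This proves \eqref{eq:lossless}.

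  \emph{The information in $(W,V')$.}
  Write $\ell_V:=\Pi_{4Lq(1+s)}$, and let $\bar\ell$ be the average of $\ell_V$ over $V$.
  Then $\pi(V')\ell_{V'}(W)/\bar\ell(W)$ defines a Markov kernel from $W$ to $V'$.
  By the nonnegativity of relative entropy,
  \begin{align*}
    I(V;V'\mid W)
    &\le I(V,Y;V'\mid W)=\E\ln\frac{\pi(V'\mid Y)}{\pi(V'\mid W)}\\
    &\le I(V;Y)+\E\ln\frac{\bar\ell(W)}{\ell_{V'}(W)}
    \le I(V;Y)+\E\ln\frac{\pi(W)}{\ell_{V'}(W)}.
  \end{align*}
  Adding $I(V;W)$, we obtain
  \begin{equation}\label{eq:two-terms}
    I(X;W,V')\le I(V;W,V')\le I(V;Y)+\E\ln\frac{\Pi_{4L\lambda_\theta}(W)}{\ell_{V'}(W)}.
  \end{equation}
  The law $\Pi_a$ is the convolution of $\Pi_{a-S}$ and $\Pi_S$, and $\Pi_S(S)\ge\e^{-\|S\|}$.
  So $\pi(Y\mid V)\le\e^{\|S\|}\Pi_a(Y)$.
  With $\eta:=\|\lambda_\theta\|-\|q\|$, this gives
  \begin{align*}
    I(V;Y)&\le g_K(\theta,Y)+\E\|S\|+\E d(a,K\lambda_\theta)\\
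    &=g_K(\theta,Y)+\E\bigl(\|S\|+\ip{a}{u-f_\theta}-K\ip{q}{s}+K\eta\bigr).
  \end{align*}
  By \eqref{eq:swap}, the last term of \eqref{eq:two-terms} equals
  \begin{multline*}
    \E\bigl(\ip{W}{f_\theta-u'}-4L\eta+4L\ip{q}{s}\bigr)\\
    =\E\bigl(\ip{a+Lq}{f_\theta-u}-\ip{X}{f_\theta-u'}-4L\eta+4L\ip{q}{s}\bigr).
  \end{multline*}
  Add the two expressions and use $\ip{q}{f_\theta}\le\eta$
  and $\phi(\theta,X)=\ip{X}{f_\theta}-\eta$. The result is
  \begin{multline*}
    I(X;W,V')+\E\phi(\theta,X)\\
    \le g_K(\theta,Y)+\E\bigl(\|S\|+\ip{X}{u'}+(L-1)\ip{q}{s}-L\ip{q}{u}\bigr).
  \end{multline*}
  As $u$ and $u'$ have the same law, the last three terms have total expectation
  $\Psi+2L\E\ip{q}{s-u}$, where
  \[
    \Psi:=\E\bigl(\ip{X+Lq}{u'}-\ip{(L+1)q}{\e^{u'}-1}\bigr).
  \]
  We have $s-u\le2\chi(s)$ because $s\ge-3/4$. Also,
  \[
    |s|=\frac{|\xi-q+4L(\lambda_\theta-q)|}{Kq}
    \le\max\Bigl(\frac{|\xi-q|}{Lq},\frac{2|\lambda_\theta-q|}{q}\Bigr).
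  \]
  Since $\chi(2t)\le4\chi(t)$, it follows that
  $2L\ip{q}{s-u}\le4h_L(\xi)+16Lh_1(\lambda_\theta)$. Therefore
  \begin{equation}\label{eq:info}
    I(X;W,V')+\E\phi(\theta,X)\le g_K(\theta,Y)+4m+16L\E h_1(\lambda_\theta)+\Psi.
  \end{equation}

  \emph{The information in the revealed counts.}
  For $x\in A^+$ let $r(x)$ be the conditional mean of $X(x)$ just before it is revealed,
  and for $x\notin A^+$ let $r(x):=\xi^+(x)$.
  By optional stopping, $\E(r\mid W,V')=\E(X\mid W,V')$.
  So $X$ may be replaced by $r$ in $\Psi$, and the variational formula for $d$ gives
  \begin{equation}\label{eq:Psi}
    \Psi\le\E d(r+Lq,(L+1)q).
  \end{equation}
  Encode each revealed count using the Poisson law with mean $r(x)$.
  Since $t!\le t^t$,
  \begin{align*}
    H(V^+\mid W,V')
    &\le\E\sum_{x\in A^+}\Bigl(r(x)+X(x)\ln\frac{X(x)}{r(x)}\Bigr)\\
    &=\E\bigl(\|r1_{A^+}\|+d(\xi^+,q)-d(r,q)\bigr).
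  \end{align*}
  The equality holds because $r(x)$ is the conditional mean of $X(x)$ when $x$ is selected.
  Taking $U:=(W,V^+)$ in the definition of $\Delta$ now gives
  \begin{equation}\label{eq:Delta}
    \Delta\ge\E d(r,q)-\E\|r1_{A^+}\|-I(X;W,V').
  \end{equation}
  From \eqref{eq:info}, \eqref{eq:Psi}, \eqref{eq:Delta}, and \eqref{eq:E3},
  \[
    \E\phi(\theta,X)-\Delta
    \le g_K(\theta,Y)+4m+16L\E h_1(\lambda_\theta)+\E\bigl(\|r1_{A^+}\|-112h_L(r)\bigr).
  \]
  A coordinate $x\in A^+$ has $r(x)>Lq(x)$, so it contributes at least $r(x)/4$ to $h_L(r)$.
  It contributes at most $2X(x)+q(x)$ to the new size, which is at most $3r(x)$ on average.
  Every other coordinate contributes equally to $h_L(r)$ and to the new size.
  Hence $\|r1_{A^+}\|\le4h_L(r)$ and $m^+\le12\E h_L(r)$, and \eqref{eq:contract} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

Set
\[
  k:=\Bigl\lceil\log_2\frac{64N}{\delta}\Bigr\rceil,\qquad
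  \beta:=\frac{1}{2L\Lambda},\qquad
  n:=8kN+\Bigl\lceil\frac{48L+7}{\beta}\Bigr\rceil N.
\]
For a suitable absolute $C$, the assumption on $M$ implies
\begin{equation}\label{eq:M}
  M\ge n+N+11LkN+\ln(4\Lambda/\delta).
\end{equation}
Suppose that no mixture has the required property.

\medskip\noindent\emph{Step 1: duality.}
Consider the functions of $(\theta,z)\in\Theta\times\ZZ^N$ that are bounded above by
$\ln(R'(z)/(w_\theta P_\theta^N(z)))$ for some strictly positive mixture $R'$.
They form a convex set, which is disjoint from the open convex set
of functions that exceed $-\delta$ everywhere.
Separating the two sets gives a joint law of $(\theta,z)$ such that
\begin{equation}\label{eq:adversary}
  \omega+\delta\le\E\ln\frac{P_\theta^N(z)}{R'(z)},
  \qquad\text{where }\omega:=\E\ln\frac1{w_\theta},
\end{equation}
for all strictly positive mixtures $R'$, and so, by passing to the limit, for all mixtures.

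Let $X$ be the count vector of $z$.
Only $(\theta,X)$ matters in \eqref{eq:adversary},
so we may let $z$ be a uniformly random ordering of $X$, independent of everything else given $X$.
For any random element $U$, put $Q_U:=\E(X\mid U)/N$ and $R':=\E Q_U^N$.
Relative entropy does not increase under marginalization, whence
\[
  \E\ln\frac{\pi(z)}{R'(z)}\le\E\ln\frac{\pi(z\mid U)}{Q_U^N(z)}.
\]
As $I(z;U)=I(X;U)$, we conclude from \eqref{eq:adversary} that
\begin{equation}\label{eq:strategy}
  \omega+\delta\le I(X;U)+\E\ip{X}{\ln(p_\theta/q_U)}-\E d(\E(X\mid U),q_U)
\end{equation}
for every vector $q_U>0$ that is a function of $U$ and has $\|q_U\|=N$.

\medskip\noindent\emph{Step 2: a preliminary sample.}
The purpose of this step is to pay for the last term of \eqref{eq:contract}.
Given $(\theta,X)$, let $y=(y_1,\dots,y_n)$ be IID from $P_\theta$. Put
\[
  q_i:=\E(p_\theta\mid y_1,\dots,y_i),\quad
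  J_i:=I(\theta;y_1,\dots,y_i),\quad
  j_i:=\E d(p_\theta,q_i).
\]
Then $J_{i+1}-J_i=j_i/N$, $j_0\le N\Lambda$,
and $j_i-j_l=\E d(q_l,q_i)\ge0$ for $i\le l$.

If $j_{8(i+1)N}\ge j_{8iN}/2$ for some $i\in\{0,\dots,k-1\}$, let $n':=8iN$;
then $J_{8kN}-J_{n'}\ge4j_{n'}$.
Otherwise let $n':=8kN$; then $j_{n'}\le2^{-k}N\Lambda$.
In both cases,
\begin{equation}\label{eq:slack}
  \beta(J_n-J_{n'})\ge4\beta j_{n'}+(48L+7)j_n-2N2^{-k}.
\end{equation}

From now on $q:=q_n$ and $\lambda_\theta:=\max(p_\theta,q/2)$,
and the notation of Sect.~\ref{subsec:round} is used conditionally on $y$.
Let $\Delta_0$ be the average over $y$ of the conditional deficiency of $X$.
Apply \eqref{eq:strategy} first to $U:=(y_1,\dots,y_{n'})$,
and then to $y$ together with a random element that nearly attains the conditional deficiency.
This gives
\begin{align*}
  \omega+\delta&\le J_{n'}+\E\ip{X}{\ln(p_\theta/q)}+\E\ip{X}{\ln(q/q_{n'})},\\
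  \omega+\delta&\le J_n+\E\ip{X}{\ln(p_\theta/q)}-\Delta_0.
\end{align*}
Let $\bar X:=\E(X\mid y)$.
Since $\ip{q}{\ln(q/q_{n'})}=d(q,q_{n'})$, inequalities \eqref{eq:E1} and \eqref{eq:E2} give
\[
  \E\ip{X}{\ln(q/q_{n'})}
  \le\Lambda\E h_1(\bar X)+4\E d(q,q_{n'})
  \le L\Lambda\E h_L(\bar X)+4j_{n'}.
\]
Both $\|\lambda_\theta-p_\theta\|$ and $h_1(\lambda_\theta)$ are at most $h_1(p_\theta)$,
as is seen coordinatewise. So, by \eqref{eq:E2},
\begin{equation}\label{eq:floor}
  \E\ip{X}{\ln(p_\theta/q)}\le\E\phi(\theta,X)+3j_n,
  \qquad
  \E h_1(\lambda_\theta)\le3j_n.
\end{equation}
Average the two bounds on $\omega+\delta$ with weights $\beta$ and $1-\beta$,
and use \eqref{eq:slack}.
With $T_0:=J_n+\E\phi(\theta,X)-\Delta_0$, we obtain
\begin{equation}\label{eq:start}
  \omega+\delta\le T_0+\beta\Delta_0+\tfrac12\E h_L(\bar X)-(48L+4)j_n+2N2^{-k}.
\end{equation}

\medskip\noindent\emph{Step 3: $k$ rounds of resampling.}
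Conditionally on $y$, start from the state with $\theta_0:=\theta$, $V_0:=(\theta,X)$, and $A:=\ZZ$.
Its size is at most $3N$.
For $i=0,\dots,k-1$, apply Lemma~\ref{lem:round} to $(\theta_i,X,V_i)$
conditionally on $(y,W_1,\dots,W_i)$, with fresh randomness each time.
Call the results $W_{i+1}$, $Y_{i+1}$, $\theta_{i+1}$, and $V_{i+1}$.
Let $m_i$ and $\Delta_i$ be the average size and deficiency after $i$ rounds, and put
\[
  \Gamma_i:=\E\ln\frac{P_{\theta_i}^n(y)\prod_{l=1}^i\Pi_{4L\lambda_{\theta_i}}(W_l)}{\pi(y,W_1,\dots,W_i)},
  \qquad
  T_i:=\Gamma_i+\E\phi(\theta_i,X)-\Delta_i.
\]
As $\Gamma_0=J_n$, this agrees with the earlier definition of $T_0$.

Given $(y,W_1,\dots,W_i)$, the elements $\theta_{i+1}$ and $\theta_i$ have the same law.
This has two consequences.
First, $\E\ln(1/w_{\theta_i})=\omega$ and $\E h_1(\lambda_{\theta_i})\le3j_n$ for all $i$.
Second, $\Gamma_{i+1}-\Gamma_i$ is the average of the conditional quantity $g_{4L}(\theta_{i+1},W_{i+1})$.
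By Lemma~\ref{lem:round}, both $T_i$ and $\Delta_i$ are therefore nondecreasing.

Since $\|\lambda_\theta\|\le3N/2$, the sum $\sum_{l=1}^k\|W_l\|$
is stochastically dominated by $t\sim\Pi_{6LkN}$. By \eqref{eq:M},
\[
  \Lambda\E(n+N+t-M)^+\le\Lambda\E\e^{n+N+t-M}\le\delta/4.
\]
So Lemma~\ref{lem:budget} gives $\Gamma_k\le\omega+\delta/4$.
Applied to $(\theta_i,y,W_1,\dots,W_i,Y_{i+1})$, it gives the same bound
for $\Gamma_i$ plus the average of $g_{3L+1}(\theta_i,Y_{i+1})$.
Averaging \eqref{eq:contract} and using $T_i\ge T_0$, we get
\[
  9m_{i+1}\le4m_i+\tau,
  \qquad\text{where }\tau:=\omega+\delta/4-T_0+48Lj_n.
\]
The case $i=0$ shows that $\tau\ge-12N$, so that $5m_0-\tau\le27N$.
The recursion can be written as $5m_{i+1}-\tau\le\frac49(5m_i-\tau)$, and hence
\begin{equation}\label{eq:mk}
  5m_k\le\tau+30N2^{-k}.
\end{equation}

\medskip\noindent\emph{Step 4: the contradiction.}
Let $\xi_k$ be the vector of conditional means in the final state.
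Then $\bar X=\E(\xi_k\mid y)$, and \eqref{eq:E4} gives $\E h_L(\bar X)\le2m_k$.
So \eqref{eq:start} implies
\[
  \tau\le\beta\Delta_0+m_k-4j_n-3\delta/4+2N2^{-k}.
\]
Together with \eqref{eq:mk} and $32N2^{-k}\le\delta/2$, this yields
\begin{equation}\label{eq:small}
  4(m_k+j_n)+\delta/4\le\beta\Delta_0
  \qquad\text{and}\qquad
  \tau\le2\beta\Delta_0.
\end{equation}
In particular, $\Delta_0>0$.

On the other hand, $T_0\le T_k\le\omega+\delta/4+\E\phi(\theta_k,X)-\Delta_0$,
so $\Delta_0\le\tau+\E\phi(\theta_k,X)$.
We have $|f_\theta|\le\Lambda$ and $|f_\theta|\le2|\lambda_\theta-q|/q$.
By \eqref{eq:E1},
\[
  \E\phi(\theta_k,X)\le\E\ip{\xi_k-q}{f_{\theta_k}}
  \le L\Lambda m_k+4\E h_1(\lambda_{\theta_k})
  \le L\Lambda(m_k+j_n).
\]
Now \eqref{eq:small} gives
\[
  \Delta_0\le2\beta\Delta_0+\tfrac14L\Lambda\beta\Delta_0
  \le\Bigl(\frac1L+\frac18\Bigr)\Delta_0,
\]
which is impossible for $0<\Delta_0<\infty$.
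This proves Proposition~\ref{prop:core}.
\qed

\section{Conclusion}
\label{sec:conclusion}

For large observation spaces, the horizon at which exchangeability and randomness come together
depends on what is being compared.
The probabilities of all events require a horizon of order $N^2$.
The IID components, which determine regret, require one of order $N\log N$.

Our proof shows that a suitable prior exists but does not describe it,
and the constant $C$ that it gives is far too large for practical use.
The lower bound leaves open the possibility that, for fixed $B$ and $\delta$,
the horizon $(1+o(1))N\ln N$ is enough.
We also do not know whether $B$ can be removed from \eqref{eq:horizon};
this affects the order of the horizon only when $B$ is superpolynomial in $N/\delta$.
Finally, components and their weights can be defined in the other repetitive structures
mentioned in \cite{Vovk:2025}, and it would be interesting to find the horizon for Markov chains.

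\appendix
\section{Reduction to Proposition~\ref{prop:core}}
\label{app:reduction}

Let $\ZZ$ be finite first.
The pairs $(P,w)$ with $P\le B\nu$, $w\ge0$, and $wP^M\le R$ form a compact set.
For each $z\in\ZZ^N$ choose a pair maximizing $wP^N(z)$, and discard the pairs with $w=0$.
It suffices to deal with the remaining finite family $(P_\theta,w_\theta)$, assumed nonempty.
It satisfies \eqref{eq:Kraft}, and still does after we delete the $\nu$-null points of $\ZZ$.

Put $\epsilon:=\delta/(2N)$ and $\tilde P_\theta:=(1-\epsilon)P_\theta+\epsilon\nu$.
The measures $\tilde P_\theta^M$ are the images of the $P_\theta^M$ under one Markov kernel,
so they also satisfy \eqref{eq:Kraft}.
Since $\epsilon\nu\le\tilde P_\theta\le B\nu$,
Proposition~\ref{prop:core} applies with $\Lambda:=\ln(2NB/\delta)$ and $\delta/2$ in place of $\delta$.
It gives a mixture $R'$ with
\[
  R'\ge\e^{-\delta/2}w_\theta\tilde P_\theta^N
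  \ge\e^{-\delta/2}(1-\epsilon)^Nw_\theta P_\theta^N
  \ge(1-\delta)w_\theta P_\theta^N.
\]

A general Borel space is isomorphic to a closed subset of $\{0,1\}^\infty$,
so let $\ZZ$ be such a subset.
Partition $\ZZ$ according to the first $i$ binary digits,
and map each cell to one of its points.
This map preserves the inequalities $P\le B\nu$ and $wP^M\le R$.
Applying the finite case to the images of $\nu$ and $R$ gives a prior $\mu_i$ on $\mathfrak{P}(\ZZ)$.
Every clopen $E\subseteq\ZZ^N$ is a union of products of cells once $i$ is large, and then
\[
  \int Q^N(E)\mu_i(\mathrm{d}Q)\ge(1-\delta)w_R(P)P^N(E)
  \quad\text{for all }P\le B\nu.
\]
The space $\mathfrak{P}(\ZZ)$ is compact and $Q\mapsto Q^N(E)$ is continuous,
so the inequality also holds for a weak limit point $\mu$ of the $\mu_i$.
The monotone class theorem extends it from clopen sets to all events.

\section{Elementary inequalities}
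\label{app:elementary}

It is enough to check \eqref{eq:E1}--\eqref{eq:E4} for one coordinate and $q=1$.
Put $s:=a-1$.

Inequality \eqref{eq:E1} follows from $|su|\le\Lambda\chi(s)+\chi(u)$.
Indeed, $|su|$ is at most $\Lambda|s|$ if $|s|\ge1$,
at most $|u|$ if $|s|\le1\le|u|$,
and at most $s^2+u^2$ in the remaining case.

For \eqref{eq:E2}, we have $d(a,1)=(1+s)\ln(1+s)-s$
and $d(1,b)=t-1+\e^{-t}$, where $t:=-\ln b$.
Each of these is a convex function $F$ of its argument with $F(0)=F'(0)=0$.
Each has a decreasing second derivative, so $F(t)/t^2$ is decreasing,
while $F(t)/t$ is increasing by convexity.
Hence $F\ge F(1)\chi$, and the values $F(1)$ are $2\ln2-1$ and $1/\e$, both greater than $1/3$.
The same reasoning shows that $(s-\ln(1+s))/s^2$ is decreasing.
Its value at $-3/4$ is less than 2,
which gives the bound $s-\ln(1+s)\le2\chi(s)$, $s\ge-3/4$, used in Lemma~\ref{lem:round}.

The right-hand side of \eqref{eq:E3} vanishes at $a=1$,
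and its derivative is $\ln(1+Lc)$, where $c:=s/(a+L)\in(-1/L,1)$ for $a>0$.
This derivative has the sign of $s$.
By the concavity of the logarithm, its absolute value is at least
\[
  |c|\ln(1+L)\ge\frac{|s|}{|s|+2L}\ln L\ge\frac{\ln L}{3}\min\Bigl(\frac{|s|}{L},1\Bigr).
\]
Integration gives the lower bound $\frac16(\ln L)\,L\chi(s/L)=112\,h_L(a)$.

Finally, the convex function equal to $t^2$ for $|t|\le1$ and to $2|t|-1$ otherwise
lies between $\chi$ and $2\chi$.
So \eqref{eq:E4} follows from Jensen's inequality.
\end{document}
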